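# Almost Global Attitude Stability on SO(3) under Linear Dynamic Compensation Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers attitude loops in which the chordal error vector on $\mathsf{SO}(3)$ drives a linear time-invariant compensator. The known general conditions for such a loop to be almost globally asymptotically stable (AGAS) are only sufficient. It is shown that no algorithm can decide this property from the compensator matrices, given exactly as real algebraic numbers. This remains true when the order is fixed at a sufficiently large value, the compensator is stable, and the linearized closed loop is stable. It also holds for a cascade with a first-order rate loop of any prescribed rational bandwidth. Consequently, no sound algorithmic hierarchy of linear matrix inequalities (LMIs) or sum-of-squares conditions can certify every AGAS design. The proof tunes a linear filter so that a Diophantine equation governs the stability of a small coning motion. The resulting designs are not generic, and nothing is claimed for low orders.

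## I. Introduction

Attitude controllers are usually tuned on a linear model and then flown through large rotations. Geometric control carries such a design to all of $\mathsf{SO}(3)$ in a simple way: the small-angle error is replaced by the chordal error vector, and the compensator is left unchanged [2], [3]. Since continuous feedback cannot stabilize an attitude globally [4], the property one asks for is almost global asymptotic stability.

Conditions for this property have been obtained for increasingly general compensators. Geometric PD and PID laws are analyzed in [3] and [5], and higher-order linear filters are used for estimation on Lie groups in [6]. Khan, Aslam, Haydar and Riaz [1] allow compensators of arbitrary order in a cascade based on nonlinear dynamic inversion (NDI), and give LMI conditions for it to be AGAS. Their aim is to let designers combine linear synthesis with geometric control. More flexible certificates come from density functions [7] and from sum-of-squares programming on manifolds [8].

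All these conditions are sufficient only. When one fails, the designer does not know whether the loop or the test is at fault. The natural goal is therefore an exact test, or at least a hierarchy that eventually certifies every AGAS design.

The main contribution of this paper is to show that neither exists. To each Turing machine we assign a stable compensator with a stable linearized loop. The nonlinear loop is AGAS exactly when the machine does not halt.

Related results are known for other classes of systems. Stability is undecidable for discrete-time saturated linear systems [9] and for vector fields built from elementary functions [10]. It is NP-hard for low-degree polynomial fields [11], and polynomial flows on spheres can be Turing complete [12]. In those constructions, the nonlinear part is chosen or enlarged to carry the computation. Arnold's question on local stability, the subject of [10], also concerns equilibria that linearization does not settle. Here the only nonlinearity is the kinematics of one rigid body, and the desired equilibrium is exponentially stable.

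The proof borrows several ideas. Detecting integers with sine functions goes back to Richardson [13]. Prescribed jets on center manifolds are realized in [14], [15] by choosing the nonlinearity, whereas here only the linear part is free. The identity that makes this possible is a form of the Manley–Rowe relations [16]. The nonlinear effect being exploited is coning drift [17].

Section II collects the background. Section III states and proves the main theorem, Section IV applies it to cascades and stability tests, and Section V concludes.

## II. Preliminaries

Let $R\in\mathsf{SO}(3)$ be the attitude error, with rotation angle $\vartheta$. Put $e=\frac12(R-R^\top)^\vee$ and $\Psi=1-\cos\vartheta$. The outer loop of [1], with a strictly proper compensator, is

$$\dot R=R\omega^\times,\qquad \dot x=Ax+Be,\qquad \omega=Cx. \tag{1}$$

It is AGAS if $(\mathrm{Id},0)$ is asymptotically stable and the complement of its basin has measure zero.

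Write $\dot e=\omega+\mathcal N$, where $\mathcal N=\frac12\big((\operatorname{tr}R-2)\mathrm{Id}-R^\top\big)\omega$. Rodrigues' formula gives

$$\dot\Psi=e^\top\omega,\qquad \Psi^2=2\Psi-|e|^2,\qquad 2\omega^\top\mathcal N\le-\Psi|\omega|^2, \tag{2}$$

and, near the identity,

$$\mathcal N=\tfrac12e\times\omega-\tfrac14\big(|e|^2\omega+(e^\top\omega)e\big)+O(|e|^4|\omega|). \tag{3}$$

For $v\in\mathbb R^3$, write $v_\perp=v_1+iv_2$. Outside (1), $c$ and $C$ denote positive constants.

Let $\mathbb H\subset\mathbb N$ be the halting set. Semialgebraic objects are always defined over the real algebraic numbers. The following standard results are used.

- **(T1)** There is an integer polynomial $P$ such that $m\in\mathbb H$ if and only if $P(m,x)=0$ for some $x\in\mathbb Z^d$ [18].
- **(T2)** Emptiness of a semialgebraic set is decidable. An algebraic point of a nonempty one can be computed [19].
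- **(T3)** In a smooth slow–fast system, a compact graph of exponentially stable fast equilibria persists as an attracting, locally invariant graph. The induced field converges to the reduced field in any prescribed $C^k$ norm [20]. An attracting local center manifold persists in the same sense under small perturbations [21].
- **(T4)** Near an equilibrium with no unstable eigenvalue, the flow is topologically conjugate to the product of the center flow and a linear contraction [22].
- **(T5)** The solutions converging to an equilibrium with an unstable eigenvalue form a null set. The same holds for a compact normally hyperbolic manifold of equilibria with an unstable direction [21].

We also need a standard confinement property, in the spirit of [23].

**Lemma 1.** *Let $X$ be a $C^1$ field, and let $V$ be continuous and strictly monotone, in a fixed direction, along nonconstant solutions. Suppose the equilibria in a compact set $\mathcal K$ form finitely many compact sets $E_i$, on which $V$ takes distinct constant values. Given neighborhoods $\mathcal U_i$ of the $E_i$, there is $\delta>0$ with the following property. Every curve that eventually stays in $\mathcal K$ and satisfies $\limsup|\dot\xi-X(\xi)|\le\delta$ eventually stays in one $\mathcal U_i$.*

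*Proof.* Take $V$ decreasing and fix a short time step. A step of the flow starting outside $\bigcup\mathcal U_i$ lowers $V$ by at least some $4c$, which we take smaller than the gaps between the values $V(E_i)$. Choose smaller neighborhoods $\mathcal U_i'$ on which $|V-V(E_i)|<c$. Steps starting outside these lower $V$ by at least some $2c'$, with $c'<c$.

For small $\delta$, the change of $V$ along a step of the curve differs from that along the flow by less than $c'$. The sampled curve therefore visits $\bigcup\mathcal U_i'$ infinitely often and never moves to a set with a higher value. Once it leaves $\mathcal U_i$, it cannot return to $\mathcal U_i'$. Hence it eventually stays in one $\mathcal U_i$. Shrinking the $\mathcal U_i$ beforehand covers the times between samples. ∎

The choice of $\delta$ is uniform over compact families of fields.

## III. Undecidability of Almost Global Stability

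**Theorem 1.** *There is an algorithm that maps each $m\in\mathbb N$ to real algebraic matrices $(A,B,C)$, of sizes independent of $m$, with the following properties.*

1. *Both $A$ and the linearization of (1) at $(\mathrm{Id},0)$ are Hurwitz. Only one row of $[A\ \,B]$ depends on $m$.*
2. *If $m\notin\mathbb H$, then (1) is AGAS.*
3. *If $m\in\mathbb H$, then a nonempty open set of solutions approaches a periodic coning orbit on which $R\neq\mathrm{Id}$.*

*In particular, it is undecidable whether (1) is AGAS.*

Subsection A encodes $m$ in a polynomial amplitude equation. Subsections B and C realize this equation in a scalar loop by tuning a linear filter. Subsections D and E embed that loop in (1) and control all remaining trajectories.

### A. A Diophantine Amplitude Equation

For $I\in\mathbb R^n_{\ge0}$, put $r=\sum_jI_j$.

**Lemma 2.** *There are integers $n,K$ and an algorithm that maps $m$ to homogeneous rational polynomials $F_1^m,\dots,F_n^m$ of degree $K$, with uniformly bounded coefficients, such that the following hold.*

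1. *There is a function $U(I)$, independent of $m$, homogeneous of degree one, and positive and $C^1$ for $I\neq0$, such that $\sum_jI_jF_j^m\,\partial_jU\ge0$ whenever $m\notin\mathbb H$.*
2. *If $m\in\mathbb H$, there is a nonempty open set $\mathcal O$ of directions with the following property. Any curve satisfying $\dot I_j=I_jF_j^m+O(r^{K+2})$, with $I(0)/r(0)\in\mathcal O$ and $r(0)$ small enough, decreases in $r$ and converges to zero.*

*Proof.* Let $D$ bound the degree of $P$, and put $L=2D+8$. Let $H_m$ be one plus the sum of the absolute coefficients of $P(m,\cdot)$. Put $\mu=c_0/H_m^2$, where $c_0$ is a small fixed rational number.

Take variables $\nu,p_l,s_l\in\mathbb R$ and $b_l,z_l\in\mathbb C$, for $l=1,\dots,d$. They range over a fixed rational simplex whose interior contains $[-2,2]^{6d+1}$. With $\ell=\mu^2\nu^L$, define a polynomial field $Y$ by

$$\begin{aligned}&\dot\nu=\dot p_l=0,\qquad \dot b_l=i\nu b_l,\\&\dot z_l=i(p_l+\operatorname{Re}b_l)z_l+\ell(1-z_l),\\&\dot s_l=\nu^2(\nu^2-\operatorname{Re}z_l)-\ell s_l.\end{aligned} \tag{4}$$

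Define also the polynomial $g=\mu\nu^L\big(P(m,p/\nu)^2-\frac14\big)$.

Use barycentric coordinates $\pi=I/r$ on the simplex, so that $n=6d+2$, and let $\Pi=\prod_j\pi_j$. For a large fixed $K$, set

$$F_j^m=r^K\Pi\,(g+Y_j/\pi_j).$$

These are polynomials, and $\dot I_j=I_jF_j^m$ is equivalent to

$$\dot\pi=r^K\Pi\,Y,\qquad \dot r=r^{K+1}\Pi\,g.$$

*Part 1.* Let $Y^0$ denote (4) with $\ell=0$. For $\nu\ne0$, put $E_l=\exp(2\pi ip_l/\nu)$ and

$$Z_l=\frac{z_l}{\nu}\int_0^{2\pi}\exp\Big(\frac i\nu\big[p_lt+\operatorname{Im}\big(b_l(\exp(it)-1)\big)\big]\Big)dt.$$

This is the integral of $z_l$ along $Y^0$ over the time $2\pi/\nu$. Hence $Y^0Z_l=(E_l-1)z_l$. Define

$$\varphi=\nu^4\sum_l\Big(|E_l-1|^2s_l+\nu^2\operatorname{Re}\big((\bar E_l-1)Z_l\big)\Big).$$

Since $\varphi=O(\nu^4)$ and $\nabla\varphi=O(\nu^2)$, this function extends as a $C^1$ function across $\nu=0$. Moreover,

$$Y\varphi=4\nu^8\sum_l\sin^2(\pi p_l/\nu)+O(\mu^2\nu^L).$$

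If $m\notin\mathbb H$, then $|P(m,\cdot)|\ge1$ at the integer point nearest to $p/\nu$. The mean value theorem gives

$$1\le2P(m,p/\nu)^2+CH_m^2\nu^{-2D}\sum_l\sin^2(\pi p_l/\nu).$$

For small $c_0$, it follows that $g+Y\varphi\ge(\mu/4-C\mu^2)\nu^L\ge0$. Take $U=r\exp\varphi$.

*Part 2.* Suppose $P(m,x)=0$ with $x\in\mathbb Z^d$. Take $\nu>0$ small, $p=\nu x$ and $|b_l|=\nu\beta_l$. Then $g<0$.

The $z_l$-equation has a unique periodic solution, and it satisfies $|z_l|\le1$. Fourier expansion, with Bessel functions $\mathsf J_k$, shows that the mean of its real part is

$$\sum_{k\in\mathbb Z}\frac{\ell^2\,\mathsf J_k(\beta_l)^2}{\ell^2+(x_l+k)^2\nu^2}=\mathsf J_{x_l}(\beta_l)^2+O(\nu^{14}).$$

The function $\mathsf J_{x_l}$ has a positive zero and is not identically zero. For small $\nu$, the intermediate value theorem therefore gives a bounded $\beta_l>0$ for which this mean equals $\nu^2$.

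The forcing of $s_l$ then has mean zero and size at most $2\nu^2$. Its periodic response satisfies $|s_l|\le8\pi\nu$. Thus $Y$ has an invariant torus $\Gamma$ in the interior of the simplex, on which $g<0$.

For the perturbed curve, use the time $\tau$ defined by $d\tau=r^K\Pi\,dt$. Near $\Gamma$,

$$\pi'=Y+O(r),\qquad r'\le-cr,$$

so the perturbation has integral $O(r(0))$. This bounds the drift of $\nu$, $p_l$ and $|b_l|$.

The deviations of $z_l$ and $s_l$ from their periodic responses obey a triangular, exponentially stable linear system with input $O(r)$. A curve starting close to $\Gamma$ with small $r(0)$ therefore stays close to it, and $r$ decreases to zero. ∎

### B. Assigning a Normal Form with a Linear Filter

Put $N=2K+4$. For $(W,a)\in\mathbb R\times\mathbb C^n$, write $I_j=|a_j|^2$ and $\sigma^2=W^2+r$.

A *normal form* is a polynomial field of degree at most $N$ that commutes with the rotation of each $a_j$. It satisfies $\dot I_j=I_jf_j(I,W)$. The tuple $f$ belongs to the space $\mathcal P$ of real polynomial $n$-tuples of degree at most $N-1$, where each $I_j$ counts as degree two.

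Let $\lambda_j=\Lambda^j$ for a large integer $\Lambda$. Then the numbers $\kappa\cdot\lambda$ are distinct for $\kappa\in\mathbb Z^n$ with $|\kappa|_1\le N+1$.

Poincaré's algorithm applies to any field that vanishes at the origin and has linear part near $\dot W=0$, $\dot a_j=i\lambda_ja_j$. It diagonalizes the linear part and removes the non-equivariant monomials through degree $N$. Its output depends analytically and semialgebraically on the $N$-jet of the field, and it leaves normal forms unchanged.

Now consider the scalar loop

$$\dot\varrho=w-\varrho+\Delta(s)\varrho,\qquad \dot w=-\varrho^2, \tag{5}$$

where $\Delta$ is a proper stable filter with $\Delta(0)=0$.

**Lemma 3.** *There is a family $\Delta_q$ of real polynomials in $1/(s+1)$, with $\Delta_q(0)=0$ and coefficients that are rational affine functions of $q$, such that the corresponding fields $X_q$ in (5) have the following properties.*

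1. *The linearization of $X_0$ has simple eigenvalues $0,\pm i\lambda_j$. All its other eigenvalues are stable.*
2. *There are polynomial coordinates $\Theta_q$ on the center subspace, analytic and semialgebraic in $q$, with the following property. Restrict $X_q$ to its $(2n+1)$-dimensional local invariant manifold, use the coordinates $\Theta_q$, and apply Poincaré's algorithm. The resulting tuple $\mathbf f(q)\in\mathcal P$ satisfies $\mathbf f(0)=0$, and $D\mathbf f(0)$ is invertible.*

*At $q=0$, one also has $\dot W=-W^2-2r+O(\sigma^3)$.*

*Proof.* Equation (5) reads $h(d/dt)\varrho=\varrho^2$, where $h(s)=-s(s+1-\Delta(s))$. Write

$$h\big(i(\kappa\cdot\lambda+t)\big)=\sum_k(\alpha_{\kappa k}+iq_{\kappa k})t^k,\qquad \alpha_{\kappa k},q_{\kappa k}\in\mathbb R.$$

The data at $-\kappa$ are determined by those at $\kappa$.

For $0<|\kappa|_1\le N$ and $k\le N$, fix the $\alpha_{\kappa k}$ as follows. If $\kappa$ is the $j$th unit vector, take $\alpha_{\kappa1}=2/\lambda_j$. If $|\kappa|_1\ge2$, take $\alpha_{\kappa0}=1$. Set all the others to zero, subject to the symmetry just noted. The $q_{\kappa k}$ are the parameters.

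*Realization.* At $q=0$, seek

$$s+1-\Delta_0(s)=\frac{\prod_j(s^2+\lambda_j^2)}{(s+1)^{2n-1}}\,Q(s),$$

where $Q$ has no zeros in the closed right half-plane. The requirements are $Q(\infty)=1$, a positive prescribed value of $Q(0)$, and finitely many conjugate-symmetric jets with nonzero values.

Interpolate the logarithms of these data by a real polynomial in $1/(s+1)$, and exponentiate. Approximate the result by a Taylor polynomial and correct the small interpolation error. This gives $Q$, as in the usual unit interpolation argument [24].

The conditions are rational and affine, and the absence of zeros is an open condition. So $Q$ may be taken with rational coefficients. Hermite interpolation then supplies one direction for each $q_{\kappa k}$. This proves part 1.

*A balance law.* First set to zero the $n$ parameters $q_{\kappa0}$ with $|\kappa|_1=1$. The critical eigenvalues then remain $0,\pm i\lambda_j$. Choose normal form coordinates in which $\varrho=W+\sum_j(a_j+\bar a_j)+O(\sigma^2)$.

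Let $a^\kappa$ be the monomial with factors $a_j^{\kappa_j}$, using $\bar a_j^{|\kappa_j|}$ when $\kappa_j<0$. Decompose $\varrho=\sum_\kappa\varrho_\kappa$, where $\varrho_\kappa$ is $a^\kappa$ times a series in $(I,W)$. On such terms, $d/dt=i(\kappa\cdot\lambda+T)$, where $T$ raises degree. Through degree $N$,

$$\sum_k(\alpha_{\kappa k}+iq_{\kappa k})T^k\varrho_\kappa=(\varrho^2)_\kappa. \tag{6}$$

The mean over the torus of $\varrho^2\,\partial\varrho/\partial(\arg a_j)$ is zero. Hence $\sum_\kappa\kappa_j\bar\varrho_\kappa(\varrho^2)_\kappa=0$. Telescoping also gives

$$\frac d{dt}\Sigma_{\kappa k}=-2\operatorname{Im}(\bar\varrho_\kappa T^k\varrho_\kappa),\qquad \Sigma_{\kappa k}=\sum_{l<k}\overline{T^l\varrho_\kappa}\;T^{k-1-l}\varrho_\kappa.$$

Multiply (6) by $\kappa_j\bar\varrho_\kappa$, sum over $\kappa$, and take imaginary parts. Through degree $N+1$,

$$\dot{\tilde I}_j=\frac{\lambda_j}2\sum_{\kappa,k}\kappa_j\,q_{\kappa k}\operatorname{Re}(\bar\varrho_\kappa T^k\varrho_\kappa),\qquad \tilde I_j=\frac{\lambda_j}4\sum_{\kappa,k}\kappa_j\alpha_{\kappa k}\Sigma_{\kappa k}. \tag{7}$$

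The terms for $\kappa$ and $-\kappa$ are equal.

Each $\tilde I_j$ is real and divisible by $I_j$, and $\tilde I_j=I_j(1+O(\sigma))$. Define $\Theta_q$ by replacing $a_j$ with $a_j(\tilde I_j/I_j)^{1/2}$ and truncating. Use the same coordinates when the $n$ omitted parameters are nonzero. Equation (7) shows that $\mathbf f(0)=0$.

*Rank.* At $q=0$, the quadratic terms of the loop equation give

$$\dot W=-W^2-2r+O(\sigma^3),\qquad Ta_j=\lambda_jWa_j+O(\sigma^3).$$

Let $c_\kappa$ be the coefficient of $a^\kappa$ in $\varrho_\kappa$. It equals one for $|\kappa|_1=1$. For larger $\kappa$, (6) gives $c_\kappa=\sum c_{\kappa'}c_{\kappa''}$, summed over the proper factorizations $a^\kappa=a^{\kappa'}a^{\kappa''}$. Thus $c_\kappa>0$.

Order monomials first by their degree in $I$, and then by their degree in $W$. The lowest term of $\operatorname{Re}(\bar\varrho_\kappa T^k\varrho_\kappa)$ is

$$c_\kappa^2\;\operatorname{Re}\prod_{l<k}(\kappa\cdot\lambda+il)\;\;W^k\prod_jI_j^{|\kappa_j|}.$$

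Its coefficient is nonzero for large $\Lambda$, because $|\kappa\cdot\lambda|\ge\Lambda$.

Fix the absolute values $|\kappa_j|$ and vary the signs. The resulting vectors $\kappa$ span the coordinate subspace on their common support. By (7) and triangularity, the derivative of $\mathbf f$ therefore reaches every tuple in $\mathcal P$ with zero constant term.

The $n$ omitted parameters move the critical eigenvalues, giving $f_j(0)=\lambda_jq_{\kappa0}$ for the $j$th unit vector $\kappa$. Hence $D\mathbf f(0)$ is onto. Keep a subset of the parameters on which it is invertible. ∎

### C. A Local Dichotomy

From now on, $q$ lies in a small closed ball $\mathcal Q$ on which $\mathbf f$ is a diffeomorphism onto its image.

A *$\delta$-extension* of $X_q$ is an analytic semialgebraic family of fields, possibly with additional variables, that has a locally invariant graph over the unit ball in the variables of (5). The graph must attract at exponential rate at least one. The field induced on it must be $\delta$-close to $X_q$ in $C^{N+3}$.

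**Lemma 4.** *There are $\delta_0>0$ and a neighborhood $\mathcal B$ of the origin with the following property. Fix a $\delta_0$-extension that has, for each $q\in\mathcal Q$, two distinct equilibria on its graph within $\delta_0$ of the origin. These equilibria are nondegenerate, and one can compute from $m$ an algebraic $q\in\mathcal Q$ such that:*

1. *If $m\notin\mathbb H$, the solutions that eventually stay near the graph over $\mathcal B$ form a null set.*
2. *If $m\in\mathbb H$, a nonempty open set of solutions converges to one of the two equilibria.*

*Proof.* By (T3), the extension has an attracting local manifold of dimension $2n+1$. The field on it is uniformly $C^{N+1}$-close to the corresponding field of $X_q$.

Solve $\dot a=0$ for a curve $a=a_0(W)$, and let $\chi(W)$ be the value of $\dot W$ on that curve. Lemma 3 gives $\chi''<0$. The two equilibria are therefore the only ones nearby, and they are simple zeros of $\chi$. At each, the real eigenvalue near zero has the sign of $\chi'$. Call the equilibrium with negative real eigenvalue $Z$, and the other $Z'$.

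*Tuning.* Translate $Z$ to the origin, apply $\Theta_q$, and then apply Poincaré's algorithm. This defines a continuous map $\tilde{\mathbf f}:\mathcal Q\to\mathcal P$, uniformly close to $\mathbf f$.

The map $\tilde{\mathbf f}$ is semialgebraic. Indeed, the tangent space of the manifold at $Z$ is a spectral subspace. By the spectral gap, its higher jets through order $N$ are the unique solutions of the linear invariance equations.

For small $\delta_0$, Brouwer's theorem shows that the image of $\tilde{\mathbf f}$ contains a fixed ball about zero. Choose a small rational $\theta>0$, independent of $m$ and of the extension, so that the tuples

$$f_j=\theta\big(F_j^m(I)+\sigma^{2K+2}\big) \tag{8}$$

lie in that ball. By (T2), an algebraic $q$ with $\tilde{\mathbf f}(q)=f$ can be computed. Use the resulting coordinates from now on.

*Part 1.* In these coordinates, $a_0=O(W^{N+1})$ and $a_0'=O(W^N)$. Replace $a$ by $a-a_0(W)$. Then $\dot W=\chi(W)+O(|a|)$, and $\dot a$ differs from its normal form by

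$$O\big(\sigma^N|a|+W^N|\chi(W)|\big). \tag{9}$$

Define

$$\mathcal L=U(I)+\int_0^Wt^N\chi(t)\,dt.$$

Lemma 2, Euler's identity for $U$, and (8)–(9) give

$$\begin{aligned}\dot{\mathcal L}&\ge(c\sigma^{N-2}-C\sigma^N)|a|^2+W^N\big(\chi^2-C|\chi||a|\big)\\&\ge(c\sigma^{N-2}-C'\sigma^N)|a|^2+\tfrac12W^N\chi^2.\end{aligned}$$

The constants depend neither on $m$ nor on the extension. On a fixed neighborhood, $\dot{\mathcal L}$ is therefore positive except at $Z$ and $Z'$. The values of $\mathcal L$ at these two points differ.

Choose $\mathcal B$ so that it projects into this neighborhood. A solution staying near the graph over $\mathcal B$ obeys the reduced equation up to an error tending to zero. By Lemma 1, it converges to $Z$ or to $Z'$.

The solutions converging to $Z'$ form a null set by (T5). At $Z$, exactly $2n$ eigenvalues are imaginary, and all the others are stable. The center manifold of $Z$ satisfies $W=O(r)$, and on it

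$$\dot I_j=\theta I_jF_j^m+\theta I_j\sigma^{2K+2}+O(r^{K+3}). \tag{10}$$

Hence $\dot U>0$ there for small $r>0$. By (T4), only the stable manifold of $Z$ converges to $Z$. It has codimension $2n$.

*Part 2.* Equation (10) holds in this case as well. Lemma 2 gives an open subset of the center manifold that converges to $Z$. By (T4), there is such an open set in the full state space. ∎

### D. An Envelope Equation with a Fold

For $y_1,y_2\in\mathbb C$ and $y=y_1+y_2$, consider

$$\begin{aligned}y_1'&=\gamma y_1+i\rho y,\\y_2'&=-(1+\eta)(2+2i)y_2+(-1+3i)\rho y,\\\rho&=|y|^2-1+u,\qquad u=\eta\,\Delta_q\Big(\frac{3s}{4\eta}\Big)\rho.\end{aligned} \tag{11}$$

Realize the filter as $z'=\frac43\eta(A_\Delta z+B_\Delta\rho)$ and $u=\eta(C_qz+D_q\rho)$, where $A_\Delta$ is Hurwitz and only $C_q,D_q$ depend on $q$.

The system commutes with a common rotation of $y_1$ and $y_2$. For $\gamma=0$, the circle $\mathcal C=\{|y_1|=1,\ y_2=0\}$, with $z=0$, consists of equilibria. Let $Z_0$ be its image in the quotient by rotation.

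**Lemma 5.** *The following hold uniformly in $q\in\mathcal Q$.*

1. *For $\eta=\gamma=0$, the $(y_1,y_2)$-system satisfies the hypotheses of Lemma 1, with equilibrium sets $\{0\}$ and $\mathcal C$. Its linearization at zero is Hurwitz.*
2. *There is a fixed neighborhood of $\mathcal C$ on which, for $\gamma=0$ and small $\eta>0$, the quotient system has a function that decreases strictly except at $Z_0$.*
3. *Given $\delta>0$, choose $\eta>0$ small and then $\gamma>0$ small. In suitable coordinates centered at $Z_0$, the quotient system is a $\delta$-extension of $X_q$ with two distinct equilibria within $\delta$ of the origin.*

*Proof. Part 1.* Direct differentiation gives

$$V=\tfrac12(|y|^2-1)^2+8|y_1|^2+2|y_2|^2,\qquad V'=-2|\rho y+2y_2|^2. \tag{12}$$

Suppose $V'$ vanishes on an interval. Then $y_2'=-8iy_2$ and $y=\mathrm{const}+\frac54y_2$.

If $y_2\ne0$, the relation $\rho y=-2y_2$ makes $y/y_2$ real. The constant must then vanish, so $\rho=-8/5$. This contradicts $\rho\ge-1$. Hence $y_2=0$, and either $y=0$ or $|y|=1$. The corresponding values of $V$ are $1/2$ and $8$.

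The characteristic polynomial at zero is $s^2+(1+6i)s-2+2i$. It is Hurwitz, since $1>0$ and the complex Hurwitz determinant is $-2+12-4>0$.

*Part 2.* Use quotient coordinates $\xi=(S,\zeta)$, where $S=|y|^2-1$ and $\zeta=y_2/y=\zeta_1+i\zeta_2$. For $\gamma=0$,

$$\begin{aligned}(|y_1|^2)'&=-2\rho|y|^2\zeta_2,\\\zeta'&=-(1+\eta)(2+2i)\zeta+(-1+3i)\rho+O(|\xi|^2+u^2).\end{aligned} \tag{13}$$

At $\eta=0$, the quadratic part of $V'$ is $-2|S+2\zeta|^2$. It vanishes only on the line $\zeta=-S/2$. On that line, the quadratic part of $(S\zeta_2)'$ is $4S^2$. Thus $V_1=V-c_1S\zeta_2$ decreases at a rate $c|\xi|^2$ for small $c_1>0$.

Since $V=8|y_1|^2+O(|\xi|^2)$, restoring $u$ and $\eta$ gives

$$V_1'\le-c|\xi|^2+C\eta|\xi|(|\xi|+|z|).$$

A quadratic Lyapunov function $V_2(z)$ for $A_\Delta$ satisfies $V_2'\le-\eta|z|^2+C\eta|\xi|^2$. For small $\eta$, the sum $V_1+V_2$ has the required property.

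*Part 3.* Let $\gamma=0$. Introduce $(w,\varrho,\beta,\tilde z)$ by

$$|y_1|^2-1=\tfrac23\eta^3w,\qquad \zeta_1+\zeta_2=\eta^2\varrho,\qquad \zeta_2-2\zeta_1=\eta^2\beta,\qquad z=\tfrac23\eta^2\tilde z,$$

and multiply time by $4\eta/3$. We have $S=|y_1|^2-1+2\zeta_1+O(|\xi|^2)$.

By (13), $\beta$ is a fast variable, satisfying $\frac43\eta\dot\beta=-6\beta+O(\eta)$. On its slow manifold, both $\rho$ and $\zeta_2$ equal $\frac23\eta^2\varrho+O(\eta^3)$. Substitution in (13) gives

$$\dot\varrho=w-\varrho+\Delta_q(s)\varrho+O(\eta),\qquad \dot w=-\varrho^2+O(\eta).$$

By (T3), this is a $\delta/2$-extension for small $\eta$. It remains a $\delta$-extension for sufficiently small $\gamma$.

Define $\mathsf n(s)$ by

$$\frac1{\mathsf n(s)}=\frac i{s-\gamma}+\frac{-1+3i}{s+(1+\eta)(2+2i)}. \tag{14}$$

Since $\Delta_q(0)=0$, a solution rotating uniformly at frequency $\nu$ exists when $\mathsf n(i\nu)=|y|^2-1$. The imaginary part of this condition is

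$$\frac\gamma{\gamma^2+\nu^2}=\frac1{1+\eta}+O(\nu).$$

It has two roots $\nu\sim\pm\sqrt{(1+\eta)\gamma}$, at which $\mathsf n(i\nu)\sim\nu$. They give two equilibria of the quotient that tend to $Z_0$ as $\gamma\to0$. ∎

### E. The Attitude Loop

For small $\eta$ and $\gamma$, the function

$$G(s)=17\big(\mathsf n(s)+1\big)+(1+4i)s$$

is proper, stable and of first order. At $\eta=\gamma=0$, its pole is $-(10+6i)/17$. By (14), the first two equations of (11) are, up to a linear change of state,

$$(1+4i)y'=G(s)y-17(1+\rho)y. \tag{15}$$

Let $M$ multiply the $\perp$ component of a vector by $4i$ and its third component by $-1$. The compensator is

$$\begin{aligned}\dot\omega&=-\omega+M(\omega+e)+v,\\v_\perp&=\varepsilon^2G\Big(\frac{s-4i}{\varepsilon^2}\Big)e_\perp,\\v_3&=\eta\,\Delta_q\Big(\frac{3s}{4\eta\varepsilon^2}\Big)e_3.\end{aligned} \tag{16}$$

Its state consists of $\omega$ and the filter states. It has the form (1) with $A$ Hurwitz, and $q$ enters only the row for $\dot\omega_3$. The two filters have peak gains and $L^2$ gains of orders $\varepsilon^2$ and $\eta$, respectively.

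The loop commutes with rotations about the third axis. We choose rational $\eta$, then $\gamma$, then $\varepsilon$, each sufficiently small. All three choices are uniform in $q\in\mathcal Q$, and hence independent of $m$.

*Proof of Theorem 1.*

**Step 1: Global confinement.** Put $\varsigma=\omega+e$. Then $\dot\varsigma=M\varsigma+v+\mathcal N$. For $V_0=\Psi^2+|\varsigma|^2$, (2) gives

$$\dot V_0=2\omega^\top\mathcal N-2\varsigma_3^2+2\varsigma^\top v\le-\Psi|\omega|^2+2\varsigma^\top v. \tag{17}$$

When $v=0$, $V_0$ can be constant on an interval only if $\omega=0$ there, and then $e=0$. The equilibria are thus the identity and the half-turns, at rest, with $V_0=0$ and $V_0=4$.

Since $|e|\le1$, all solutions eventually enter a fixed compact set in $(R,\omega)$, and $\limsup|v|=O(\eta+\varepsilon^2)$. By Lemma 1, every solution eventually stays in a prescribed small neighborhood of one of these two sets.

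**Step 2: The half-turns attract a null set.** Near the half-turns, $\Psi\ge1$. For small $c_1>0$, (17) gives

$$\frac d{dt}\big(V_0-c_1\omega^\top Me\big)\le-c(|\omega|^2+|e|^2)+C|v|^2.$$

The small $L^2$ gain from $e$ to $v$ implies $e,\omega\in L^2$. By Barbalat's lemma, a solution staying in this neighborhood converges to the manifold of half-turn equilibria.

Consider the half-turn about a unit axis $b$. Its normal eigenvalues are stable compensator poles and roots of $s=g_b(s)$. Here $g_b$ is stable and uniformly close, on the closed right half-plane, to

$$g_b^0(s)=\frac{b_3^2}{s+2}+\frac{16(1-b_3^2)}{(s+1)^2+16}.$$

We have $g_b^0(0)\ge\frac12$ and $\nu\operatorname{Im}g_b^0(i\nu)\le0$ for real $\nu$. Thus $|i\nu-g_b^0(i\nu)|$ has a positive lower bound, uniform in $b$ and $\nu$.

It follows that $s=g_b(s)$ has no imaginary root. It has a positive real root because $g_b(0)>0$. By (T5), these solutions form a null set.

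**Step 3: Solutions near the identity have size $O(\varepsilon)$.** Put $d=4ie_\perp-\omega_\perp$, so that $\varsigma_\perp=(1+4i)e_\perp-d$. The equations are

$$\begin{aligned}\dot\varsigma_\perp&=4i\varsigma_\perp+v_\perp+\mathcal N_\perp,&\dot d&=-d+4i\mathcal N_\perp-v_\perp,\\\dot e_3&=\omega_3+\mathcal N_3,&\dot\omega_3&=-2\omega_3-e_3+v_3.\end{aligned} \tag{18}$$

Let

$$\mathsf a=\limsup(|e_\perp|+|\omega_\perp|),\qquad \mathsf b=\limsup(|e_3|+|\omega_3|).$$

Both are small by Step 1. The estimates in this step hold in the limit superior, with constants independent of $\eta,\gamma,\varepsilon$ and $q$.

The second line of (18) is a stable linear system with small inputs. Together with (3), it gives

$$\mathsf b\le C\big(\eta\mathsf b+\mathsf a^2+(\mathsf a+\mathsf b)^2\mathsf b\big).$$

Hence $\mathsf b=O(\mathsf a^2)$, $\mathcal N_\perp=O(\mathsf a^3)$ and $d=O(\varepsilon^2\mathsf a+\mathsf a^3)$.

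Write $\mathsf h=\eta+\varepsilon^2+\mathsf a^2$. Then $\mathcal N_3=2|e_\perp|^2+O(\mathsf h\mathsf a^2)$ and $\frac d{dt}|e_\perp|^2=O(\mathsf h\mathsf a^2)$. Therefore

$$e_3=4|e_\perp|^2+O(\mathsf h\mathsf a^2),\qquad \omega_3=-2|e_\perp|^2+O(\mathsf h\mathsf a^2).$$

Substituting in (3) gives

$$\mathcal N_\perp=-8|e_\perp|^2e_\perp+O(\mathsf h\mathsf a^3).$$

Consequently,

$$\frac d{dt}|\varsigma_\perp|^2\le-c|\varsigma_\perp|^4+C(\varepsilon^2\mathsf a^2+\mathsf h\mathsf a^4).$$

Since $\limsup|\varsigma_\perp|$ is comparable to $\mathsf a$, we obtain $\mathsf a\le C\varepsilon$.

**Step 4: Reduction to the envelope.** Set

$$\varsigma_\perp=\varepsilon\sqrt{17/8}\,(1+4i)\exp(4it)\,y,\qquad e_3=\tfrac{17}2\varepsilon^2(1+\rho),\qquad \tau=\varepsilon^2t.$$

Rescale and rotate $d$ and the transverse filter state in the same way as $\varsigma_\perp$. Rescale $\omega_3$ and the other filter state by $\varepsilon^2$, subtracting from the latter its response to the constant part of $e_3$.

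This gives a slow–fast system, analytic in $\varepsilon^2$. Its fast variables are the rescaled $d,e_3,\omega_3$. At $\varepsilon=0$, their equations are triangular and globally exponentially stable. To leading order, their equilibrium is

$$d=0,\qquad \omega_3=-2|e_\perp|^2,\qquad e_3=4|e_\perp|^2+v_3.$$

There, (3) gives $\mathcal N_\perp=-2e_3e_\perp$ to leading order. The reduced equations are therefore (15) together with $\rho=|y|^2-1+u$. This is exactly (11).

By Step 3, the rescaled variables eventually lie in a fixed compact set. They then satisfy (11) up to an error $O(\varepsilon^2)$, and the fast variables lie within $O(\varepsilon^2)$ of their equilibrium. Lemma 5(1) and Lemma 1 show that $(y_1,y_2)$ eventually stays near zero or near $\mathcal C$.

In the first case, let $\alpha$ be the limit superior of $|(y_1,y_2)|$. By Step 3, this pair obeys a uniformly Hurwitz linear equation with input $O(\alpha^3+\varepsilon^2\alpha)$. Since $\alpha$ is small, $\alpha=0$. The solution thus converges to the desired equilibrium.

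The linearization at that equilibrium is Hurwitz. Its transverse part is a singular perturbation of the Hurwitz linearization in Lemma 5(1), with a stable fast equation. Its third-axis part has denominator $(s+1)^2$ and a stable feedback of gain $O(\eta)$. This proves part 1 of the theorem.

**Step 5: The remaining solutions.** Suppose $(y_1,y_2)$ stays near $\mathcal C$, and pass to the quotient by rotation.

Fix $\eta$ so that Lemma 5(2) applies and Lemma 5(3) holds with $\delta=\delta_0/2$. Apply Lemma 1 to the function from Lemma 5(2), treating $\gamma$ and $\varepsilon$ as perturbations. When they are small enough, the solution eventually stays in any prescribed neighborhood of $Z_0$. In particular, it stays near the attracting graph over $\mathcal B$.

Fix such a $\gamma>0$. The two equilibria from Lemma 5(3) are nondegenerate by Lemma 4, so they persist for small $\varepsilon$. By (T3), the exact quotient of (1) and (16) is then a $\delta_0$-extension satisfying the hypotheses of Lemma 4. Fix such an $\varepsilon$, and let Lemma 4 compute $q$ from $m$.

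If $m\notin\mathbb H$, the solutions in this step form a null set. Steps 1, 2 and 4 show that almost every other solution converges to the desired equilibrium. Hence the loop is AGAS.

If $m\in\mathbb H$, an open set converges to an equilibrium of the quotient near $Z_0$. In the original variables, this equilibrium is a coning orbit, with $|e_\perp|$ of order $\varepsilon$ and frequency near $4$. ∎

**Remark 1.** The algorithm contains finitely many fixed rational constants whose existence is proved but whose values are not computed here. This suffices for undecidability. The compensator order is fixed but very large. Algebraic entries arise when $\tilde{\mathbf f}(q)=f$ is solved, and the corresponding statement for rational entries is not proved.

## IV. Stability Tests for the NDI Cascade: An Example

Consider the cascade of [1] with a proportional rate loop. After dynamic inversion, it reads

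$$\begin{aligned}\dot R&=R\omega^\times,&\dot\omega&=k(\omega_{\rm ref}-\omega),\\\dot x&=Ax+Be,&\omega_{\rm ref}&=C_Rx+D_Re.\end{aligned} \tag{19}$$

**Corollary 1.** *For every fixed rational $k>0$, it is undecidable whether (19) is AGAS. This holds for real algebraic compensators of a fixed order, with $A$ Hurwitz and a Hurwitz closed-loop linearization.*

*Proof.* Take the matrices of Theorem 1, and set $C_R=C+CA/k$ and $D_R=CB/k$. Then $\tilde\omega=\omega-Cx$ satisfies $\dot{\tilde\omega}=-k\tilde\omega$. So (19) is (1) with an exponentially decaying input.

This input changes none of the limit superior estimates or applications of Lemma 1, and it is square integrable in Step 2. It adds only stable eigenvalues at the equilibria and relative equilibria, and leaves the flow on the center manifold of $Z$ unchanged. Both alternatives of Theorem 1 therefore persist. ∎

Call a stability test *sound* if it accepts only AGAS designs. The test may run forever on designs that it does not accept.

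**Corollary 2.** *Every sound algorithmic test for (1), or for (19) with fixed rational $k>0$, fails to accept infinitely many AGAS designs from the family above.*

*Proof.* Suppose it failed on only finitely many such designs, and add these to the test. The set of $m$ whose design is accepted would then be recursively enumerable. By Theorem 1 and Corollary 1, that set would be $\mathbb N\setminus\mathbb H$, which is not recursively enumerable. ∎

For example, suppose the LMIs of [1] are supplemented by a search over polynomial Lyapunov functions, rational density functions and sum-of-squares multipliers of increasing degree. Whenever each level is a sound, computably specified semialgebraic condition, (T2) makes the whole search a sound algorithmic test. Corollary 2 shows that some AGAS designs are missed at every level. The same applies to searching for a stability proof in any sound, effectively axiomatized theory.

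**Remark 2.** The construction depends on exact cancellations at a nonhyperbolic coning orbit. It does not exclude tests that are complete for generic designs, for designs with a suitable robustness margin, or for low-order structures such as PID.

## V. Conclusion

Almost global stability of a linear dynamic compensator on $\mathsf{SO}(3)$ cannot be decided from its real algebraic coefficients. This holds at a fixed, sufficiently large order, even when the compensator and the linearized loop are stable. The coning nonlinearity of a single rigid body is enough for a linear filter to encode a Diophantine equation.

It follows that refining LMI or sum-of-squares conditions cannot remove their conservatism for general higher-order compensators. A complete theory must restrict the class of compensators or ask for a robust form of stability.
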